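\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Isoperimetry, Percolation and Performance Guarantees for Single Individual Haplotyping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single individual haplotyping reconstructs the two chromosomes of a homologous pair from noisy
sequencing reads. Its known guarantees either assume a special read layout or require coverage
that grows with the haplotype length. In this paper, we give a guarantee for arbitrary layouts
that remains valid at constant coverage. Let $\psi(s)$ be the least information carried across a
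cut with at least $s$ vertices on each side, and let $\Gamma=\sum_j 1/\psi(2^j)$. We prove that
when $\Gamma$ is small, the minimum error correction estimate phases any two sites correctly,
however far apart they are, except with probability exponentially small in the minimum cut
between them. The criterion is sharp: for every regular profile with a divergent sum, and every
positive error rate, some layout with that profile defeats all estimators. The noiseless case
shows that every infinite graph whose isoperimetric profile has a convergent sum has critical
percolation probability below one. In particular, isoperimetric dimension greater than one
suffices, which answers a 1996 question of Benjamini and Schramm. A logarithmic profile does not
suffice, even for subgraphs of the square lattice.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} two copies of a chromosome in a diploid organism differ at a sparse set of
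sites called single nucleotide polymorphisms (SNPs). The alleles carried by one copy form a
\emph{haplotype}. A sequencing read reports, with errors, the alleles at a few sites of one copy,
and does not reveal which copy it came from. Single individual haplotyping (SIH) is the task of
recovering the haplotypes from such reads. The standard criterion is minimum error correction
(MEC). It is NP-hard in the worst case \cite{cilibrasi}, but exact solvers are in practical use
\cite{whatshap}.

Barik and Vikalo \cite{barik} treated SIH as rank-one binary matrix completion and bounded the
error of alternating minimization. Their analysis requires uniformly sampled entries, which they
point out is only an approximation to sequencing, and coverage that grows with the haplotype
length. Exact recovery has been studied for uniform sampling \cite{si,abbs}, for local layouts
\cite{kamath,ckst}, and for general graphs \cite{csg}. It needs logarithmic coverage, and for
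general graphs the known conditions compare the minimum cut with the logarithm of the number of
vertices. At constant coverage some sites are inevitably wrong, and the question is whether the
errors stay local or destroy the relative phase of distant sites. Positive answers are known for
particular layouts, including uniform sampling \cite{keshavan}, expanders and certain planar
graphs \cite{globerson}, and lattices \cite{ammss}.

Any general answer has consequences for percolation, since two sites can be phased only if they
are likely to stay connected when observations are erased at random \cite{ammss,pw,ab}.
Benjamini and Schramm \cite{bs} asked whether every graph of isoperimetric dimension greater than
one percolates at some retention probability below one. This was proved under additional
hypotheses, such as planarity or polynomial growth, in \cite{kozma,teixeira}. Duminil-Copin
\emph{et al.} \cite{dgrsy} proved it for bounded-degree graphs of dimension greater than four.
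Easo, Severo and Tassion \cite{est} proved it for uniformly transient graphs, and hence for
dimension greater than two. Theirs is the strongest earlier result known to us.

In this paper, we find the sharp isoperimetric condition for both problems. It is expressed by
the sum $\Gamma=\sum_j 1/\psi(2^j)$, where $\psi$ is the cut profile of the layout.
Theorem~\ref{thm:main} shows that small $\Gamma$ makes MEC accurate for every pair of sites. The
sampling probabilities are arbitrary, and nothing is assumed about degrees, geometry or symmetry.
Corollary~\ref{cor:perc} deduces that every graph with a finite sum percolates, which answers
the question of Benjamini and Schramm. Theorem~\ref{thm:converse} shows that the convergence of
the sum cannot be weakened, and that the dependence on $\Gamma$ is optimal up to constants. The
results concern the accuracy of the MEC optimum, and we make no claim about the cost of computing
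it.

\subsection{Notation}
Graphs may have parallel edges. For a vertex set $U$, $\partial U$ is the set of edges with
exactly one end in $U$. The set $U$ \emph{separates} two vertices if it contains exactly one of
them. For a function $w$ on edges, $w(F)=\sum_{e\in F}w_e$. The edge set of the path between $u$
and $v$ in a tree $\T$ is $\T[u,v]$. The indicator of an event is $\one\{\cdot\}$.

\section{Graph Formulation of Single Individual Haplotyping}

\subsection{Brief background on isoperimetry and percolation}

\begin{defn}\label{def:profile}
Let $G=(V,E)$ have $N\ge2$ vertices and edge weights $w_e\ge0$. Its \emph{cut profile} and
\emph{profile sum} are
\begin{equation}
\psi(s)=\min_{s\le|U|\le N-s}w(\partial U)\quad(1\le s\le N/2),
\qquad
\Gamma=\sum_{j\ge0:\ 2^j\le N/2}\frac1{\psi(2^j)} .
\end{equation}
For distinct vertices $a,b$, let $\lambda_{ab}$ be the minimum of $w(\partial U)$ over sets $U$
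that separate them.
\end{defn}

The profile is nondecreasing, and $\lambda_{ab}\ge\psi(1)\ge1/\Gamma$. Also
$\Gamma\le\log_2N/\psi(1)$, so $\Gamma$ refines the ratio that appears in conditions for exact
recovery. Unlike that ratio, it can stay bounded on large graphs of bounded degree.

For an infinite, connected, locally finite graph $G$, put
\begin{equation}
\psi_G(s)=\min_{s\le|U|<\infty}|\partial U|,\qquad \Gamma_G=\sum_{j\ge0}\frac1{\psi_G(2^j)} .
\end{equation}
The graph has \emph{isoperimetric dimension greater than one} if $\psi_G(s)\ge cs^{\gamma}$ for
some $c,\gamma>0$. In bond percolation, each edge is open independently with probability $q$. The
critical probability $p_c(G)$ is the infimum of the $q$ for which an infinite open cluster exists
with positive probability.

\subsection{System model}
A \emph{layout} is a finite graph $G=(V,E)$ with a probability $q_e\in[0,1]$ on each edge. Each
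edge belongs to the observed set $\Omega$ independently with probability $q_e$. Taking $q_e=1$
gives a fixed layout. The unknown is $x\in\{1,-1\}^V$, and an observed edge $e=uv$ carries a
measurement $R_e\in\{1,-1\}$ of $x_ux_v$. The MEC score of $y\in\{1,-1\}^V$ is
\begin{equation}
\mathrm{MEC}(y)=\big|\{e=uv\in\Omega:\ R_e\ne y_uy_v\}\big| .
\end{equation}
Let $\Err_{ab}$ be the event that \emph{some} minimizer $y$ has $y_ay_b\ne x_ax_b$.

Two standard models of SIH have this form. In the matrix model of \cite{barik}, $V$ consists of
$m$ SNPs and $n$ reads, $x$ lists the haplotype and the read origins, and the edges are the matrix
entries. In the paired-read model of \cite{kamath,ckst}, $V$ consists of the SNPs alone, and a
read covering two SNPs is an edge.

\subsection{Noise model}
Each measurement is erroneous, meaning $R_e=-x_ux_v$, independently with probability
$p\in[0,1/2)$. For a paired read, $p$ is the probability that exactly one of its two alleles is
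wrong. We use the Bhattacharyya weights
\begin{equation}\label{eq:weights}
\beta=2\sqrt{p(1-p)},\qquad w_e=-\ln\big(1-q_e(1-\beta)\big)\ \ge\ q_e(1-\beta),
\end{equation}
and assume $q_e<1$ if $p=0$, so that they are finite. For $p=0$, $\Err_{ab}$ is exactly the event
that $a$ and $b$ are not connected in $\Omega$.

Define independent random variables
\begin{equation}\label{eq:xi}
\xi_e=\begin{cases}
1,& e\notin\Omega,\\
\sqrt{p/(1-p)},& e\in\Omega\text{ and }R_e\text{ is correct},\\
\sqrt{(1-p)/p},& e\in\Omega\text{ and }R_e\text{ is erroneous}.
\end{cases}
\end{equation}
The last case does not occur if $p=0$. In all cases $\E\xi_e=1-q_e+q_e\beta=e^{-w_e}$.

The following lemma is the usual first step of a Peierls argument; see, e.g., \cite{globerson}.
It is proved in the Appendix.

\begin{lem}\label{lem:witness}
On the event $\Err_{ab}$ there is a set $S$ separating $a$ and $b$, called a \emph{witness},
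with the following properties.
\begin{enumerate}
\item[(W1)] $\prod_{e\in\partial S\cap\Omega}\xi_e\ge1$.
\item[(W2)] If $U$ separates $a$ and $b$ and $\partial U\cap\Omega\subseteq\partial S$, then
$\partial U\cap\Omega=\partial S\cap\Omega$ and $w(\partial U)\ge w(\partial S)$.
\end{enumerate}
\end{lem}

\section{Enumerating Phasing Errors via Tree Search}

A fixed set $S$ satisfies (W1) with probability at most $e^{-w(\partial S)}$, but there are too
many sets for a union bound. We replace the union bound by a branching search that describes a
cut through the edges of an auxiliary tree. The search is only a tool for the analysis.

\subsection{Coding trees}

\begin{defn}
A \emph{coding tree} on $V$ is a finite tree $\T$ with edge costs $c(f)\ge3$. Its nodes are the
vertices of $V$, together with any number of additional copies of them, and
\begin{equation}\label{eq:kraft}
\sum_{f\in\T[u,v]}e^{-c(f)}\le1\qquad\text{for all }u,v\in V .
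\end{equation}
\end{defn}

Tree edges need not be edges of $G$. Condition \eqref{eq:kraft} is a Kraft inequality: once $u$
and $v$ are known, an edge $f$ between them can be named with $c(f)$ nats.

A set $A$ of tree edges \emph{splits} $u,v\in V$ if $|A\cap\T[u,v]|$ is odd. This divides $V$
into at most two classes, and $\partial[A]\subseteq E$ denotes the cut between them. For
$S\subseteq V$, let $A_S$ be the set of tree edges whose ends are separated by $S$, where a copy
lies on the same side as its original. Then $A_S$ splits exactly the pairs that $S$ separates.

The next lemma is the only place where the cut profile enters the proof of
Theorem~\ref{thm:main}. For an edge $g$ of $G$ or of $\T$, $d(g)$ denotes the distance between
the vertices that its ends represent.

\begin{lem}\label{lem:tree}
Suppose $\Gamma<\infty$. For every pseudometric $d$ on $V$ there is a coding tree with
\begin{equation}
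\sum_{f\in\T}c(f)\,d(f)\ \le\ 960\,\Gamma\sum_{e\in E}w_e\,d(e).
\end{equation}
\end{lem}

We defer the proof to the Appendix. The lemma will be applied to a metric derived from the law of
the witness. It then provides one deterministic tree in which a typical witness is cheap to
describe.

\subsection{Branching search}
Fix $a\ne b$, a coding tree, an ordering of $E$, and $\eta\in(0,1]$. Put $\delta=\eta(1-\beta)$.
Algorithm~\ref{alg:search} maintains a candidate cut $\partial[A]$ and tests its edges one at a
time. Rejecting an edge asserts that it should not be cut, and forces a correction on the tree
path between its ends. The search follows every available choice, and each branch carries a score
$Z$.

\begin{algorithm}
\caption{Branching search for a cut separating $a$ and $b$}
\label{alg:search}
\begin{algorithmic}
\STATE $A\leftarrow\emptyset$, \ $E^+\leftarrow\emptyset$, \ $E^-\leftarrow\emptyset$, \ $Z\leftarrow1$
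\LOOP
\IF{$A$ does not split $a,b$, or $\partial[A]\cap E^-\ne\emptyset$}
\STATE Let $(u,v)=(a,b)$ in the first case. Otherwise let $uv$ be the first edge of
$\partial[A]\cap E^-$.
\STATE \textbf{Correct:} branch over $f\in\T[u,v]\setminus A$; add $f$ to $A$ and multiply $Z$ by
$e^{-c(f)}$.
\STATE If there is no such $f$, discard the branch.
\ELSIF{$\partial[A]\not\subseteq E^+$}
\STATE Let $e$ be the first edge of $\partial[A]\setminus E^+$, and branch in two ways.
\STATE \textbf{Accept:} add $e$ to $E^+$ and multiply $Z$ by $e^{(1-\eta)w_e}\xi_e$.
\STATE \textbf{Reject:} add $e$ to $E^-$ and multiply $Z$ by $\delta\,\one\{e\in\Omega\}$.
\ELSE
\STATE Halt with score $Z$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark 1:} The shape of the search does not depend on the data. Only the scores
are random.

\noindent\textbf{Remark 2:} Several ingredients have precedents. Karger \cite{karger} describes
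cuts by the few tree edges that they cross. Herbster, Lever and Pontil \cite{hlp} predict graph
labelings by turning a spanning tree into a path and building an auxiliary tree over it. The
proof of Lemma~\ref{lem:tree} uses density nets in the sense of \cite{cdg} and a moat-packing
estimate of the kind used in \cite{gw}. What is added here is the combination of all scales under
\eqref{eq:kraft} at total cost $O(\Gamma)$, and its use in a first-moment bound.

\section{Analysis of Performance}
We first state the main theorem, which applies to every layout.

\begin{thm}\label{thm:main}
Let $\Gamma$ and $\lambda_{ab}$ be computed from the weights \eqref{eq:weights}, and suppose that
$\Gamma\le1/640$. Then, for all distinct $a,b\in V$,
\begin{equation}\label{eq:main}
\Pr(\Err_{ab})\le2\exp\big(-(1-\epsilon)\lambda_{ab}\big),
\qquad
\epsilon=640\,\Gamma\,\ln\frac1{(1-\beta)\Gamma}.
\end{equation}
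\end{thm}

The bound does not otherwise depend on $N$ or on the distance between $a$ and $b$. For fixed $p$
we have $\epsilon\to0$ as $\Gamma\to0$. The exponent $\lambda_{ab}$ cannot be improved in
general: if $p=0$, a minimum cut is entirely unobserved with probability $e^{-\lambda_{ab}}$.

\begin{cor}\label{cor:rate}
If $p\le0.4$ and $\Gamma\le5\cdot10^{-5}$, then $\Pr(\Err_{ab})\le2e^{-\lambda_{ab}/2}$ for all
$a\ne b$. For any choice of MEC minimizer, the expected fraction of incorrect SNPs, up to a global
sign, is at most $2e^{-1/(2\Gamma)}$.
\end{cor}

The noiseless case gives the result on percolation.

\begin{cor}\label{cor:perc}
Let $G$ be infinite, connected and locally finite, with $\Gamma_G<\infty$. Let $q<1$ satisfy
$\ln\frac1{1-q}\ge2\cdot10^4\,\Gamma_G$. Then every finite nonempty vertex set $X$ satisfies
\begin{equation}\label{eq:perc}
\Pr(X\text{ meets no infinite open cluster})\le2(1-q)^{\psi_G(|X|)/2}.
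\end{equation}
Consequently $p_c(G)\le1-\exp(-2\cdot10^4\,\Gamma_G)<1$. In particular, $p_c(G)<1$ whenever $G$
has isoperimetric dimension greater than one.
\end{cor}

For the converse, call a function $\varphi$ on the positive integers \emph{regular} if it is
nondecreasing and unbounded, $\varphi(1)=1$, and $\varphi(4s)\le2\varphi(s)$ for all $s$. Put
$\Gamma_\varphi=\sum_{j\ge0}1/\varphi(2^j)$, which may be infinite.

\begin{thm}\label{thm:converse}
Let $\varphi$ be regular.
\begin{enumerate}
\item[(i)] Let $0<p<1/2$ and $0<\theta<1$ satisfy
\begin{equation}\label{eq:conv}
\Gamma_\varphi>5+2\log_2\frac1{2p}+4\log_2\frac2\theta .
\end{equation}
Then there is a finite subgraph of the square lattice, with $N$ vertices, such that
\begin{equation}\label{eq:phi}
|\partial U|\ge\tfrac12\,\varphi\big(\min\{|U|,N-|U|\}\big)
\qquad\text{whenever }0<|U|<N,
\end{equation}
and with the following property. If all edges are observed and $x$ is uniform, then for some two
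vertices $a,b$ on the same side of the bipartition, every estimator of $x_ax_b$ errs with
probability at least $(1-\theta)/2$.
\item[(ii)] If $\Gamma_\varphi=\infty$, there is an infinite connected subgraph $H$ of the square
lattice with $\psi_H\ge\varphi/2$ and $p_c(H)=1$.
\end{enumerate}
\end{thm}

The graph in (i) is a layout in the matrix model, with $a$ and $b$ both SNPs. On the other hand,
every fully observed layout satisfying \eqref{eq:phi} has $\Gamma\le2\Gamma_\varphi/\ln(1/\beta)$.
Thus the layouts satisfying \eqref{eq:phi} can all be phased at a common positive error rate if
and only if $\Gamma_\varphi<\infty$. For large finite $\Gamma_\varphi$, the tolerable error rate
is $\exp(-\Theta(\Gamma_\varphi))$.

For example, a profile of order $\ln s\,(\ln\ln s)^{\gamma}$ guarantees both phasing and
percolation if $\gamma>1$. It guarantees neither if $\gamma\le1$.

The proofs of both theorems and both corollaries are completed in the Appendix. The next two
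subsections present their main steps.

\subsection{Search Analysis}
Let $Z_{\rm tot}$ be the sum of the scores of all halting branches of
Algorithm~\ref{alg:search}.

\begin{lem}\label{lem:mean}
$\E Z_{\rm tot}\le1$.
\end{lem}
\begin{proof}
Each step enlarges $A$, $E^+$ or $E^-$, so the search is finite. No branch tests an edge twice.
By independence and Remark~1, the expected score of a branch is the product of the expectations of
its factors. It therefore suffices to check that the expected factors sum to at most one at each
step. For a correction this is \eqref{eq:kraft}. For a test of $e$, concavity of $t\mapsto t^\eta$
gives
\[
e^{-\eta w_e}+\delta q_e=\big(1-q_e(1-\beta)\big)^\eta+\eta q_e(1-\beta)\le1 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:branch}
If $S$ is a witness, then some halting branch has score at least
\[
\exp\Big((1-\eta)\,w(\partial S)-\big(1+\tfrac13\ln\tfrac1\delta\big)\,c(A_S)\Big).
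\]
\end{lem}
\begin{proof}
Follow the branch that rejects a tested edge exactly when it lies in $\Omega\setminus\partial S$,
and that always corrects with an edge of $A_S$. Such a correction is always available. Indeed, at
a correction $A$ and $A_S$ have different parities on $\T[u,v]$, because $S$ separates $a,b$ and
cuts no rejected edge. Since $A\subseteq A_S$, this path contains an edge of $A_S\setminus A$.
Hence the branch halts.

Every rejection is immediately followed by a correction, so at the end
\begin{equation}\label{eq:rej}
|E^-|\le|A|\le c(A_S)/3 .
\end{equation}
The final cut $\partial[A]$ separates $a,b$ and lies in $E^+$. By our choice of branch,
\[
\partial[A]\cap\Omega\ \subseteq\ E^+\cap\Omega\ \subseteq\ \partial S\cap\Omega .
\]
By (W2), these three sets are equal and $w(E^+)\ge w(\partial[A])\ge w(\partial S)$. Since
$\xi_e=1$ outside $\Omega$, (W1) gives $\prod_{e\in E^+}\xi_e\ge1$. All rejected edges are
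observed, so the score is
\[
e^{(1-\eta)w(E^+)}\Big(\prod_{e\in E^+}\xi_e\Big)\,\delta^{|E^-|}\,e^{-c(A)},
\]
and the claim follows from \eqref{eq:rej}.
\end{proof}

\subsection{Converse Analysis}\label{sec:construction}
The hard layouts alternate series and parallel composition, in the spirit of the relay networks
of Moore and Shannon \cite{ms}. Given a regular $\varphi$, define for $i\ge0$
\begin{equation}
L_i=\max\{j\ge0:\varphi(2^j)\le2^i\},\qquad \alpha_i=L_i-2i,\qquad P_i=2^{\alpha_i},
\end{equation}
and put $\alpha_{-1}=0$ and $P_{-1}=1$. Regularity gives $L_{i+1}\ge L_i+2$. Hence $\alpha_i$ is
nondecreasing and $P_i$ divides $P_{i+1}$.

The graph $H$ has vertices $(h,r)$, with column $h\ge0$ and row $r\ge0$, and contains all
horizontal lattice edges. For $r\ge1$, let $2^{\nu(r)}$ be the largest power of two dividing $r$.
The vertical edge from $(h,r-1)$ to $(h,r)$ is present exactly when $P_{\nu(r)+1}$ divides $h$.
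Column $0$ is complete, so $H$ is connected.

An \emph{$i$-band} consists of the rows $k2^i\le r<(k+1)2^i$, for some $k\ge0$. All $i$-bands are
translates of each other and have horizontal period $P_i$. Within an $i$-band, the columns
divisible by $P_i$ are complete. For $i\ge1$, its two halves are joined only in those columns.

Let $B_i$ and $D_i$ be the parts of the lowest $i$-band with $0\le h\le P_i$ and
$0\le h\le2^{i+1}P_i$, respectively. The following two lemmas are proved in the Appendix.

\begin{lem}\label{lem:iso}
We have $\psi_H\ge\varphi/2$, and every $D_i$ satisfies \eqref{eq:phi}.
\end{lem}

\begin{lem}\label{lem:cross}
Close each edge independently with probability $\rho\in(0,1)$. Let $f_i$ be the probability that
no open path in $B_i$ joins its first and last columns. If $0<\theta<1$ and
$\Gamma_\varphi>5+2\log_2(1/\rho)+4\log_2(2/\theta)$, then $f_i\ge1-\theta$ for some $i\ge0$. If
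$\Gamma_\varphi=\infty$, then $\limsup_i f_i=1$.
\end{lem}

\section{Results and Discussions}

\subsection{Coverage Requirements}
Consider first uniform sampling in the matrix model, with $q_e=q$ and $m\le n$. Suppose that $U$
contains $m'$ SNPs and $n'$ reads. After complementing $U$ if necessary, $n'\le n/2$, and
\[
|\partial U|=m'(n-n')+n'(m-m')\ge\max\{mn',\,nm'/2\}\ge m|U|/3 .
\]
Hence $\Gamma\le6/\big(q(1-\beta)m\big)$. For fixed $p$, a sufficiently large constant number of
entries per read makes MEC accurate, in line with \cite{keshavan}.

Consider next paired reads with a distribution of insert sizes. Suppose that two SNPs at distance
$r$ share $\mu(r)$ reads in expectation, where $\mu$ is nonincreasing. We claim that
\begin{equation}\label{eq:insert}
\psi(s)\ge\tfrac3{16}(1-\beta)\,s^2\mu(s).
\end{equation}
This is clear for $s=1$. For $s\ge2$, let $s\le|U|\le m-s$, and slide a window of $s$ consecutive
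SNPs along the chromosome. If some window has between $s/4$ and $3s/4$ members of $U$, it contains
at least $3s^2/16$ separated pairs. Otherwise, since the count changes by at most one per step,
we may complement $U$ so that every window has fewer than $s/4$ members. Each member of $U$ then
has at least $3s/4$ nonmembers within distance $s$. This proves \eqref{eq:insert}.

For $\mu(r)=\kappa r^{-\gamma}$ with $1<\gamma<2$, the coverage is $O(\kappa)$ and
$\Gamma=O\big(1/((1-\beta)\kappa)\big)$, with constants depending only on $\gamma$. So at any
fixed $p<1/2$, constant coverage suffices to phase any given pair of SNPs reliably, on a
chromosome of any length.

\subsection{Counting Cuts}
The same search gives a deterministic bound on the number of minimal cuts.

\begin{cor}\label{cor:count}
Let $G$ be finite and connected, and let $\Gamma$ be computed from unit weights. For $k\ge1$, the
number of inclusion-minimal cuts separating $a$ and $b$ with at most $k$ edges is at most
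$2^{k+1}e^{2400\,\Gamma k}$.
\end{cor}

The bound $N^{O(k/\psi(1))}$ of Karger and Stein \cite{ks} counts all cuts and grows with $N$.
Corollary~\ref{cor:count} counts those needed in a Peierls argument, and replaces
$\log N/\psi(1)$ by $1+\Gamma$.

\subsection{Limitations}
The numerical constants have not been optimized and are far from practical values.
Theorem~\ref{thm:converse} concerns the worst layout with a given profile. An individual graph
with a divergent sum may still percolate, as logarithmic wedges of the square lattice do
\cite{grimmett}.

\section{Conclusion}
We showed that the sum $\sum_j1/\psi(2^j)$ decides whether a regular cut profile guarantees
long-range phasing at a positive error rate, and that minimum error correction attains this
guarantee. The same sum decides whether such a profile forces a percolation phase transition. It
remains open whether a polynomial-time estimator can match Theorem~\ref{thm:main} on every layout.

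\appendices
\section{Proofs of Lemmas and Theorems}

\subsection{Preliminaries}
We use two classical facts about a finite pseudometric space. Let $\kappa(t)$ be the number of
components obtained by joining all pairs at distance at most $t$. By Kruskal's algorithm, a
minimum spanning tree has length $\int_0^\infty(\kappa(t)-1)\,dt$. By traversing that tree and
skipping repeated points, the points can be ordered along a path of at most twice that length.

\begin{lem}\label{lem:net}
Let $d$ be a pseudometric on $V$, and put $W=\sum_ew_ed(e)$. Let $1\le s\le N/2$ with
$\psi(s)>0$. Let $r(v)$ be the least radius of a closed ball around $v$ that contains at least
$s$ vertices. Suppose that a nonempty set $Y\subseteq V$ satisfies
\begin{equation}\label{eq:sep}
d(u,v)\ge4\max\{r(u),r(v)\}\qquad\text{for all distinct }u,v\in Y .
\end{equation}
Then $Y$ can be ordered along a path of length at most $16W/\psi(s)$.
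\end{lem}
\begin{proof}
Assume $|Y|\ge2$, and consider the components of $Y$ at a threshold $t$ with $\kappa(t)\ge2$.
Call a component \emph{full} if it contains a point $v$ with $2r(v)\le t$. Let $g(t)$ be the
number of full components, and put $g(t)=0$ when $\kappa(t)=1$.

By \eqref{eq:sep}, a component that is not full is a singleton $\{v\}$ with $t<2r(v)$. Also by
\eqref{eq:sep}, $\{v\}$ is a full component for $2r(v)\le t<4r(v)$. Hence
\begin{equation}\label{eq:mst}
\int_0^\infty(\kappa(t)-1)\,dt\ \le\ \int_0^\infty g(t)\,dt+\sum_{v\in Y}2r(v)
\ \le\ 2\int_0^\infty g(t)\,dt .
\end{equation}

For a component $K$ at threshold $t$, let $U_K=\{u\in V:d(u,K)\le t/2\}$. These sets are
disjoint, because distinct components are at distance greater than $t$. If $K$ is full, then
$|U_K|\ge s$. A point $v'$ of another component satisfies $d(v',K)>t$ and $d(v',K)\ge4r(v')$, so
$d(v',K)>t/2+r(v')$. Its ball of radius $r(v')$ therefore misses $U_K$, and $|U_K|\le N-s$. It
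follows that
\[
\psi(s)\,g(t)\le\sum_Kw(\partial U_K).
\]

Suppose that an edge $e=uv$ has $u\in U_K$ and $v\notin U_K$. Every point of $Y$ within distance
$t/2$ of $u$ belongs to $K$, so $d(u,K)=d(u,Y)$. Hence
\[
d(u,Y)\le t/2<d(v,K)\le d(u,Y)+d(e).
\]
This confines $t$ to an interval of length $2d(e)$, and for each $t$ at most one $K$ has
$u\in U_K$. Summing over both ends of every edge gives $\psi(s)\int g\le4W$. By \eqref{eq:mst},
$Y$ has a spanning tree of length at most $8W/\psi(s)$, and the lemma follows.
\end{proof}

\subsection{Construction of the coding tree}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Put $W=\sum_ew_ed(e)$ and $J=\lfloor\log_2(N/2)\rfloor$.

\emph{Scales.} Let $j_0=0$. Given $j_i$, let $j_{i+1}$ be the least $j\le J$ with
$\psi(2^j)\ge2\psi(2^{j_i})$. If there is none, put $I=i$ and $j_{I+1}=J+1$. Write $s_i=2^{j_i}$
for $i\le I+1$ and $\psi_i=\psi(s_i)$ for $i\le I$. We have $\psi_{i+1}\ge2\psi_i$, and
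$\psi(2^j)<2\psi_i$ for $j_i\le j<j_{i+1}$. Therefore
\begin{equation}\label{eq:scales}
\sum_{i=0}^I\frac{j_{i+1}}{\psi_i}
=\sum_{k=0}^I(j_{k+1}-j_k)\sum_{i=k}^I\frac1{\psi_i}
\le2\sum_{k=0}^I\frac{j_{k+1}-j_k}{\psi_k}\le4\Gamma .
\end{equation}

\emph{Nets.} Let $r_i(v)$ be the least radius of a closed ball around $v$ that contains at least
$s_i$ vertices. Put $V_0=V$, and note that $r_0=0$. For $1\le i\le I$, scan $V$ in nondecreasing
order of $r_i$, and place $v$ in $V_i$ unless an earlier member of $V_i$ is within distance
$4r_i(v)$. Every vertex $v$ is then within distance $4r_i(v)$ of $V_i$.

Each $V_i$, including $V_0$, satisfies \eqref{eq:sep} with $s=s_i$. By Lemma~\ref{lem:net}, order
$V_i$ along a path of length at most $16W/\psi_i$.

\emph{The tree.} Let $i^*$ be the least $i$ with $|V_i|<2s_{i+1}$. It exists and is at most $I$,
since $2s_{I+1}=2^{J+2}>N$. The nodes of $\T$ are the pairs $(v,i)$ with $i\le i^*$ and
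$v\in V_i$, where $(v,0)$ is identified with $v$.

At a level $i<i^*$, divide the ordered set $V_i$ into consecutive segments, each with at least
$s_{i+1}$ and fewer than $2s_{i+1}$ points. At level $i^*$, use a single segment. Within a
segment, the parent of each node is the next node. The last node at level $i^*$ is the root.

It remains to give a parent to the last node $(v,i)$ of each segment with $i<i^*$. If the segment
has length $\ell$, then at least $s_{i+1}$ vertices lie within distance $\ell$ of $v$, so
$r_{i+1}(v)\le\ell$. Choose $u\in V_{i+1}$ with $d(u,v)\le4\ell$, and let $(u,i+1)$ be the parent.

Give each tree edge the level of its child, and give edges of level $i$ the cost
$c(f)=3j_{i+1}\ge3$. The edges of level $i$ have total length at most $5\cdot16W/\psi_i$. By
\eqref{eq:scales},
\[
\sum_fc(f)d(f)\le240\,W\sum_{i=0}^I\frac{j_{i+1}}{\psi_i}\le960\,\Gamma W .
\]

A path to the root uses fewer than $2s_{i+1}$ edges of level $i$. The numbers $j_{i+1}$ are
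distinct positive integers, so the sum of $e^{-c(f)}$ along such a path is at most
$2\sum_{j\ge1}(2e^{-3})^j<1/2$. Any path $\T[u,v]$ lies in the union of two paths to the root,
which proves \eqref{eq:kraft}.
\end{proof}

\subsection{MEC and percolation proofs}
\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $y$ be a minimizer with $y_ay_b\ne x_ax_b$. The set $D=\{v:y_v\ne x_v\}$ separates $a,b$.
Among the sets $U$ that separate $a,b$ and satisfy $\partial U\cap\Omega\subseteq\partial D$,
choose $S$ to minimize first $|\partial U\cap\Omega|$ and then $w(\partial U)$. This gives (W2).

Every observed edge $uv$ of $\partial S$ lies in $\partial D$, so $y_uy_v=-x_ux_v$. Thus $y$
violates the correct measurements on $\partial S$ and satisfies the erroneous ones. Negating $y$
on $S$ reverses this and affects no other edge. Since $y$ is optimal, at least half of the
measurements on $\partial S$ are erroneous. By \eqref{eq:xi}, this gives (W1). If $p=0$, it means
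that $\partial S\cap\Omega$ is empty, and the product is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon<1$ and $\Pr(\Err_{ab})>0$. For every outcome in $\Err_{ab}$, fix a
witness $S$. Then $w(\partial S)\ge\lambda_{ab}>0$. Define the deterministic pseudometric
\[
d(u,v)=\E\left[\frac{\one\{S\text{ separates }u,v\}}{w(\partial S)}\ \middle|\ \Err_{ab}\right].
\]
It satisfies $\sum_ew_ed(e)=1$. Lemma~\ref{lem:tree} gives a deterministic coding tree with
\[
\E\left[\frac{c(A_S)}{w(\partial S)}\ \middle|\ \Err_{ab}\right]=\sum_fc(f)d(f)\le960\,\Gamma .
\]
By Markov's inequality, with probability at least $\frac12\Pr(\Err_{ab})$ the event $\Err_{ab}$
occurs and $c(A_S)\le1920\,\Gamma\,w(\partial S)$.

Run Algorithm~\ref{alg:search} with this tree and $\eta=640\Gamma$. Since $e^4<640$,
\[
\eta+1920\,\Gamma\Big(1+\tfrac13\ln\tfrac1\delta\Big)
=640\,\Gamma\,\ln\frac{e^4}{640\,\Gamma(1-\beta)}\le\epsilon .
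\]
On the event just described, Lemma~\ref{lem:branch} therefore gives
$Z_{\rm tot}\ge e^{(1-\epsilon)w(\partial S)}\ge e^{(1-\epsilon)\lambda_{ab}}$.

The tree depends on the law of the data but not on their realization. So Lemma~\ref{lem:mean}
applies, and
\[
1\ge\E Z_{\rm tot}\ge\tfrac12\Pr(\Err_{ab})\,e^{(1-\epsilon)\lambda_{ab}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $1-\beta\ge0.02$, and $\epsilon$ increases with $\Gamma$ in the stated range. Hence
$\epsilon\le0.032\ln10^6<1/2$, which gives the first claim. For the second, fix a SNP $a$ and
choose the global sign so that $y_a=x_a$. A SNP $b$ is then incorrect only on $\Err_{ab}$, and
$\lambda_{ab}\ge1/\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perc}]
Let $\Lambda\supseteq X$ be finite. Merge $X$ into a vertex $a$ and the complement of $\Lambda$
into a vertex $b$, keeping parallel edges and deleting loops. Consider this finite layout with
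$q_e=q$ and $p=0$. Every edge has weight $w=\ln\frac1{1-q}$.

If both sides of a cut have at least $s$ vertices, the side without $b$ corresponds to a finite
set of at least $s$ vertices of $G$, with the same boundary. Hence $\psi(s)\ge w\psi_G(s)$, and
$\Gamma\le\Gamma_G/w\le5\cdot10^{-5}$. In the same way, $\lambda_{ab}\ge w\psi_G(|X|)$.

By Corollary~\ref{cor:rate}, the probability that no open path from $X$ leaves $\Lambda$ is at
most the right side of \eqref{eq:perc}. Letting $\Lambda$ exhaust $G$ proves \eqref{eq:perc}. For
a single vertex the bound is at most $2e^{-10^4}<1$, because $\psi_G(1)\ge1/\Gamma_G$. Finally,
$\psi_G(s)\ge cs^\gamma$ implies $\Gamma_G<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Choose one of the cuts uniformly at random and write it as $\partial S$. Apply
Lemma~\ref{lem:tree} with $d(u,v)=\Pr(S\text{ separates }u,v)$. At least half of the cuts then
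have $c(A_S)\le1920\,\Gamma k$.

Run Algorithm~\ref{alg:search} with $\Omega=E$ and with both test factors replaced by $1/2$. The
scores sum to at most one. By minimality of $\partial S$, the branch in the proof of
Lemma~\ref{lem:branch} halts with $E^+=\partial S$, so different cuts give different branches. By
\eqref{eq:rej}, at least half of these branches have score at least
$2^{-k-640\Gamma k}e^{-1920\Gamma k}\ge2^{-k}e^{-2400\Gamma k}$.
\end{proof}

\subsection{Converse proofs}
\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $U$ be a finite nonempty vertex set of $H$. Let $i$ be the least integer with
$|\partial U|<2^i$, so that $2^i\le2|\partial U|$.

Each maximal horizontal run of $U$ has a horizontal boundary edge, and different runs have
different ones. So there are at most $|\partial U|$ runs. In particular, every $i$-band has a row
that misses $U$.

Call a vertex of $U$ \emph{marked} if its column is divisible by $P_i$. That column is complete
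within the $i$-band of the vertex and meets a row that misses $U$. It therefore contains a
boundary edge inside the band. Hence at most $2^i|\partial U|$ vertices are marked. A run with $k$
marked vertices has at most $(k+1)P_i$ vertices, so
\[
|U|\le(2^i+1)\,|\partial U|\,P_i\le(4^i-1)P_i<2^{L_i}.
\]
Thus $\varphi(|U|)\le2^i\le2|\partial U|$. Since $\varphi$ is nondecreasing,
$\psi_H\ge\varphi/2$.

Now let $U$ be a nonempty proper vertex set of $D_I$, with its boundary taken in $D_I$. This graph
has $N\le4\cdot2^{L_I}$ vertices, so $\varphi(N)\le2^{I+1}$. This proves \eqref{eq:phi} if
$|\partial U|\ge2^I$.

Otherwise, one of the $2^{I+1}+1$ columns divisible by $P_I$ contains no boundary edge. Since this
column is complete, we may complement $U$ so that the column misses $U$. Every run again has a
horizontal boundary edge, and $i\le I$. The preceding argument applies unchanged and gives
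\eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
A minimal crossing of $B_i$ uses no vertical edge in its first or last column. For $i\ge1$, it
therefore stays in one of the two $(i-1)$-bands and crosses all $\ell_i=P_i/P_{i-1}$ translates
of $B_{i-1}$ in that band. The $2\ell_i$ crossing events depend on disjoint sets of edges. With
$t_i=\ell_if_{i-1}$, and using $(1-f)^\ell\le1/(1+\ell f)$, we obtain
\begin{equation}\label{eq:rec}
f_i\ge\big(1-(1-f_{i-1})^{\ell_i}\big)^2\ge\Big(\frac{t_i}{1+t_i}\Big)^2\ge1-\frac2{1+t_i}.
\end{equation}
Since $B_0$ is a path with $P_0$ edges, \eqref{eq:rec} also holds for $i=0$ with $f_{-1}=\rho$.

Put $z_i=2^{-i}\log_2(1/f_i)$, which is finite and nonnegative. If $f_i<1-\theta$, then
\eqref{eq:rec} gives $1+t_i<2/\theta$ and hence $f_i\ge(\theta t_i/2)^2$. In that case
\begin{equation}\label{eq:drift}
z_i\le z_{i-1}+2^{1-i}\log_2\frac2\theta-2^{1-i}(\alpha_i-\alpha_{i-1}).
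\end{equation}

On the other hand, $\varphi(2^j)>2^{i-1}$ for $L_{i-1}<j\le L_i$, so
\begin{equation}\label{eq:gphi}
\Gamma_\varphi\le L_0+1+\sum_{i\ge1}2^{1-i}(L_i-L_{i-1})
\le5+\sum_{i\ge0}2^{1-i}(\alpha_i-\alpha_{i-1}).
\end{equation}
Suppose that $f_i<1-\theta$ for all $i\ge0$. Sum \eqref{eq:drift}, starting from
$z_{-1}=2\log_2(1/\rho)$, and use \eqref{eq:gphi}. This gives
$\Gamma_\varphi\le5+2\log_2(1/\rho)+4\log_2(2/\theta)$, which proves the first claim.

If $\Gamma_\varphi=\infty$, every tail of the last series in \eqref{eq:gphi} diverges. So
\eqref{eq:drift} cannot hold for all large $i$. Thus $f_i\ge1-\theta$ infinitely often, for every
$\theta\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The isoperimetric claims are Lemma~\ref{lem:iso}.

For (i), put $\rho=2p$. By \eqref{eq:conv} and Lemma~\ref{lem:cross}, choose $i$ with
$f_i\ge1-\theta$. Use the layout $D_i$ with $a=(0,0)$ and $b=(2^{i+1}P_i,0)$, which are at even
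distance. We apply the standard comparison with erasures \cite{ammss}. Generate the noise by
closing each edge with probability $2p$, reporting the true product on open edges and an
independent fair sign on closed edges.

With probability at least $f_i$, the open cluster of $a$ does not contain $b$. Given such a
configuration, negating $x$ on that cluster preserves the uniform prior and the likelihood of the
measurements, and reverses $x_ax_b$. So even an estimator that knows which edges are open errs
with conditional probability $1/2$.

For (ii), fix any $\rho\in(0,1)$. By Lemma~\ref{lem:cross}, there is an infinite sequence of
indices $i$ along which $\sum(1-f_i)<\infty$. Almost surely, only finitely many of these boxes
$B_i$ are crossed.

The only edge that leaves $B_i$ from outside its last column is the edge $e_i$ from $(0,2^i-1)$
to $(0,2^i)$. These edges are distinct, so almost surely infinitely many of them along the
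sequence are closed. Hence, for some $i$, the box $B_i$ is not crossed and $e_i$ is closed. The
open cluster of the origin then lies in $B_i$. Since $H$ is connected and $\rho$ was arbitrary,
$p_c(H)=1$.
\end{proof}

\end{document}
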